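\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Breakdown Bounds\\ for Composite Robust Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outliers in a linear mixed model may affect whole units or single cells. The
composite $\tau$-estimators of Agostinelli and Yohai resist both, with lower
bounds on the breakdown point close to $0.5$ and $0.25$ respectively. We derive
these bounds directly from one counting lemma on $2\times2$ matrices. The
original statement needs a correction: we exhibit a degenerate sample at which
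it is false. Our version holds at every sample. It implies the original bounds,
with a maximum of two counts in place of their sum, for every design and all
responses outside a finite union of proper linear subspaces. This includes
every sample to which the original argument applies.
\end{abstract}

\section{Introduction}

This paper aims at a short and self-contained proof of the main robustness
result of \citet{AY}, hereafter AY. Their composite $\tau$-estimator minimizes
a sum, over pairs of coordinates, of the $\tau$-scales of \citet{YZ}.
Theorems 1 and 2 of AY bound its breakdown point from below under the classical
contamination model (CCM) and under the independent contamination model (ICM)
of \citet{Alq}. All our references to AY are to the arXiv text, which we have
not compared with the journal version.

The proof in AY is the only one we know. It has four lemmas. Three of them
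argue by contradiction along sequences of contaminated samples, treating in
turn the shape matrices, the regression parameter and the variance parameters.
Each of these three relies on results of \citet{GMY} about the limiting
behavior of scales.

Here we use the fact that every scale in the definition of the estimator is
determined by one function $R_{jl}(\beta,S)$, the mean loss of the residuals of
the pair $(j,l)$ standardized by a $2\times2$ matrix $S$. A single count shows
what the inequalities $R_{jl}\leq b$ and $R_{jl}\geq b$ imply about $\beta$ and
$S$, and all the bounds follow by substitution. No sequences of samples and no
outside lemmas are needed, and the smoothness condition A6 of AY is dropped.

Several ingredients are not new. Bounding the smallest eigenvalue from the
clean data, and then the largest from the determinant, is the classical route
for S-estimators; see \citet{Dav}, \citet{LR} and, closest to our setting,
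Lemma 1 in the preprint of \citet{LGR}. The comparability of M- and
$\tau$-scales, which we reprove, belongs to the theory of \citet{YZ}. From AY
we keep the comparison with the parameter value zero and the reduction of the
ICM to pairs of columns.

Read as a claim about \emph{every} sample, the statement of AY is false, so no
proof can establish it in that form. Their Lemma 1 asserts that a certain
infimum over a noncompact set is positive, and it can be zero. We prove bounds
that hold at every sample and are at least as strong as theirs whenever that
infimum is positive. We also prove that it is positive with probability one
under the model, whatever the design. Finally, we make explicit the
identifiability condition without which the estimator of the variance
parameters is not defined.

Section \ref{sec:model} fixes the notation and Section \ref{sec:tau} recalls
the estimator. Section \ref{sec:bdp} states the results, Section \ref{sec:ex}
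gives the counterexample and Section \ref{sec:concl} concludes. The theorems
are proved in the Appendix.

\section{Model and Notation}\label{sec:model}

A sample $\T$ consists of $n$ units $(y_i,x_i)$, with $y_i\in\R^p$,
$x_i\in\R^{p\times k}$ and $p\geq2$. The $j$-th cell of a unit is the $j$-th
row of $(y_i,x_i)$. Under the model, given the design $x_1,\ldots,x_n$, the
$y_i$ are independent and normal with means $x_i\beta$ and covariance matrix
\[
\Sigma(\eta,\gamma)=\eta\Big(V_0+\sum_{r=1}^J\gamma_rV_r\Big).
\]
Here $V_0=I_p$, the $V_r$ are known symmetric matrices, $\eta>0$, and $\gamma$
ranges over the vectors for which $\Sigma(1,\gamma)$ is positive definite. Put
$\upsilon=(\eta,\eta\gamma)$, so that $\Sigma=\sum_{r=0}^J\upsilon_rV_r$.

In statements about $\upsilon$ we assume that $V_0,\ldots,V_J$ are linearly
independent, which is the identification condition A9 of AY. Otherwise
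$\sum c_rV_r=0$ for some $c\neq0$ with $c_0\geq0$, and the whole ray
$\upsilon+tc$, $t\geq0$, gives the same fit. Statements about $\beta$ do not
use this assumption.

For a pair $j<l$, let $y_i^{jl}$ and $x_i^{jl}$ consist of rows $j$ and $l$ of
$y_i$ and $x_i$, and let $\Sigma_{jl}$ be the corresponding $2\times2$
principal submatrix of $\Sigma$. We write
\[
r_i^{jl}(\beta)=y_i^{jl}-x_i^{jl}\beta,\qquad
\Sigma_{jl}^*(\gamma)=
\frac{\Sigma_{jl}(1,\gamma)}{(\det\Sigma_{jl}(1,\gamma))^{1/2}},
\]
so that $\det\Sigma^*_{jl}(\gamma)=1$.

\section{Composite $\tau$-Estimator}\label{sec:tau}

Let $0<b<1$. The functions $\rho_1,\rho_2$ on $[0,\infty)$ satisfy conditions
A1--A5 of AY, which we collect in one assumption.

\begin{description}
\item[A] Each $\rho_i$ is continuous and nondecreasing, $\rho_i(0)=0$,
$\sup\rho_i=1$, and $\rho_i(v)<\rho_i(w)$ whenever $v<w$ and $\rho_i(v)<1$.
\end{description}

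In particular $\rho_i(v)>0$ for $v>0$. For a positive definite $2\times2$
matrix $S$ put
\[
d_i^{jl}(\beta,S)=r_i^{jl}(\beta)^\top S^{-1}r_i^{jl}(\beta),\qquad
R_{jl}(\beta,S)=\frac1n\sum_{i=1}^n\rho_1\big(d_i^{jl}(\beta,S)\big).
\]
The M-scale $s_{jl}=s_{jl}(\beta,\gamma)$ and the $\tau$-scale
$\tau_{jl}=\tau_{jl}(\beta,\gamma)$ are given by
\begin{equation}\label{eq:s}
R_{jl}\big(\beta,s_{jl}\Sigma^*_{jl}(\gamma)\big)=b,\qquad
\tau_{jl}=\frac{s_{jl}}{n}\sum_{i=1}^n
\rho_2\big(d_i^{jl}(\beta,s_{jl}\Sigma^*_{jl}(\gamma))\big).
\end{equation}
The composite $\tau$-estimator $(\widehat\beta,\widehat\gamma)$ minimizes
$T(\beta,\gamma)=\sum_{j<l}\tau_{jl}(\beta,\gamma)$. Then $\widehat\eta$ is
chosen so that $\widehat\Sigma=\Sigma(\widehat\eta,\widehat\gamma)$ satisfies
\begin{equation}\label{eq:eta}
\binom p2^{-1}\sum_{j<l}R_{jl}(\widehat\beta,\widehat\Sigma_{jl})=b,
\end{equation}
and $\widehat\upsilon=(\widehat\eta,\widehat\eta\widehat\gamma)$. The choice
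$\rho_2=\rho_1$ gives the composite S-estimator.

By A, the equations for $s_{jl}$ and $\widehat\eta$ have unique positive roots
if each pair has more than $bn$ nonzero residuals, as will be the case below.
The only property of the minimizer used in proving the bounds is
\begin{equation}\label{eq:min}
T(\widehat\beta,\widehat\gamma)\leq T(0,0).
\end{equation}
So the results cover every minimizer. If the minimum is not attained, they
cover any substitute that satisfies (\ref{eq:min}).

\section{Breakdown point}\label{sec:bdp}

We use the finite sample notion of \citet{DH}, in the form adopted by AY. Let
$\mathcal T_m^{(\mathrm C)}$ contain the samples obtained from $\T$ by
replacing at most $m$ units. Let $\mathcal T_m^{(\mathrm I)}$ contain those
obtained by replacing, for each $j$, the $j$-th cell of at most $m$ units.

\begin{definition}
The breakdown point $\varepsilon^{(\mathrm C)}(\T,\widehat\beta)$ is the least
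$m/n$ such that $\|\widehat\beta\|$ is unbounded on
$\mathcal T_m^{(\mathrm C)}$. Likewise
$\varepsilon^{(\mathrm C)}(\T,\widehat\upsilon)$ is the least $m/n$ such that
$\|\widehat\upsilon\|+1/\|\widehat\upsilon\|$ is unbounded there. Using
$\mathcal T_m^{(\mathrm I)}$ instead defines $\varepsilon^{(\mathrm I)}$.
\end{definition}

Three counts measure how degenerate the clean sample is:
\begin{align*}
h&=\max_{j<l}\ \max_{\beta\neq0}\ \#\{i:x_i^{jl}\beta=0\},\\
h^*&=\max_{j<l}\ \max_{\|u\|=1,\,\beta}\ \#\{i:u^\top r_i^{jl}(\beta)=0\},\\
\bar h&=\max_{j<l}\ \max\Big\{\#\I:\ \inf_{\|u\|=1,\,\beta}\
\sum_{i\in\I}\big(u^\top r_i^{jl}(\beta)\big)^2=0\Big\},
\end{align*}
where $\I\subseteq\{1,\ldots,n\}$. The first two are those of AY. The count
$h^*$ refers to exact fits, while $\bar h\geq h^*$ also admits limits of fits.
Put
\[
g=\max(h,\bar h),\qquad \varepsilon_0=\min(1-b-g/n,\ b).
\]

\begin{theorem}\label{th:C}
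Under A, at every sample $\T$, both
$\varepsilon^{(\mathrm C)}(\T,\widehat\beta)$ and
$\varepsilon^{(\mathrm C)}(\T,\widehat\upsilon)$ are at least $\varepsilon_0$.
\end{theorem}

\begin{theorem}\label{th:I}
Under A, at every sample $\T$, both
$\varepsilon^{(\mathrm I)}(\T,\widehat\beta)$ and
$\varepsilon^{(\mathrm I)}(\T,\widehat\upsilon)$ are at least
$\varepsilon_0/2$.
\end{theorem}

AY state these bounds with $f=h+h^*$ in place of $g$. The assertion
$\delta^*>0$ in their Lemma 1 says precisely that $\bar h=h^*$. When it holds,
$g=\max(h,h^*)\leq f$ and our bounds imply theirs. The next result, which is
not used in proving Theorems \ref{th:C} and \ref{th:I}, shows how rarely it
fails.

\begin{theorem}\label{th:gen}
For every design $x_1,\ldots,x_n$, we have $\bar h=h^*$ for all
$(y_1,\ldots,y_n)$ outside a finite union of proper linear subspaces of
$\R^{np}$.
\end{theorem}

Hence the bounds of AY hold with probability one whenever the responses have a
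joint density given the design. If each $V_r$ has constant diagonal, as in the
Monte Carlo study of AY, they hold at every sample; see Remark \ref{rem:diag}.

\section{Example}\label{sec:ex}

We show that in general the bounds with $f$ do not hold at every sample. The
device, a shear that leaves the clean data invariant, is familiar from upper
bounds on breakdown points; see \citet{DG}.

Take $p=2$, $k=1$, $n\geq7$ and
\[
x_i=\one=\binom11,\quad y_i=\binom{i+1}{i},\quad
V_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
V_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Then $\Sigma(\eta,\gamma)$ runs exactly once through the positive definite
matrices. Let $\rho_1(v)=\rho_2(v)=1-e^{-v/2}$ and $b=E\rho_1(\chi^2_2)=1/2$.
Assumption A holds, and so does A6 of AY, since $\rho_2$ is smooth and
$v\rho_2'(v)\leq\rho_2(v)<2\rho_2(v)$ for $v>0$.

Clearly $h=0$. The determinant of the residual vectors of units $i$ and $i'$
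equals $i'-i$ for all $\beta$, so $h^*=1$. The bounds of AY are therefore
$1/2-1/n$ and $1/4-1/(2n)$, and both exceed $1/n$. Note however that
$(\beta,1-\beta)\,r_i^{12}(\beta)=i$. Normalizing the row vector and letting
$\beta\to\infty$ gives $\bar h=n$.

Now replace $y_n$ by $z\one$, with $z$ arbitrary. We claim that
$\widehat\beta=z$. The linear map $H_\beta v=v-\beta(v_1-v_2)\one$ has
determinant one, fixes $\one$, and sends $y_i$ to $y_i-\beta\one$ for $i<n$.
Put $A=H_\beta^\top\Sigma_{12}^*(\gamma)^{-1}H_\beta$. For each $\beta$, as
$\gamma$ varies, $A$ runs through all positive definite matrices of determinant
one. In the parameters $(\beta,A)$ we have $T=s/2$, where $s$ is the M-scale of
\[
y_1^\top Ay_1,\ \ldots,\ y_{n-1}^\top Ay_{n-1},\qquad
(z-\beta)^2\,\one^\top A\one .
\]
This scale is continuous and strictly increasing in each entry. So, for every
$A$, the unique best value of $\beta$ is $z$.

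It remains to see that the minimum over $A$ is attained. Any two of
$y_1,\ldots,y_{n-1}$ are linearly independent. Hence there is $c>0$ such that,
for all $A$, at most one of them has $y_i^\top Ay_i<c\tr A$. The scale equation
gives $\rho_1(c\tr A/s)\leq n/(2n-4)<1$, so $s\to\infty$ as $\tr A\to\infty$.
The admissible $A$ with trace at most a given constant form a compact set, and
the claim follows.

Thus one outlier carries $\widehat\beta$ anywhere, and its breakdown point at
this sample is at most $1/n$ under both contamination models.

\section{Conclusions}\label{sec:concl}

The robustness of composite S- and $\tau$-estimators rests on one fact about a
pair of columns: enough clean residuals keep the smaller eigenvalue of the
fitted matrix away from zero, while the criterion bounds its determinant. This
gives the breakdown bounds under the CCM and the ICM at once. For the bounds to
hold at every sample, the count of exact fits must include limits of fits. This
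changes the count only on a set of responses of measure zero.

\appendix

\section{Breakdown Point}

Fix $\T$ and an integer $m$ with $0\leq m<n\varepsilon_0$, that is,
\begin{equation}\label{eq:m}
m<bn<n-m-g.
\end{equation}
If there is no such $m$, there is nothing to prove. In a contaminated sample,
call a unit \emph{clean for} $(j,l)$ if its cells $j$ and $l$ are those of
$\T$. All constants below depend only on $\T,m,b,\rho_1$ and $\rho_2$.

\begin{lemma}\label{lem}
There is $C>0$ with the following property. Let $R_{jl}$ be computed from a
sample with at least $n-m$ units clean for $(j,l)$, and let $S$ have
eigenvalues $0<\omega^-\leq\omega^+$. Then, for every $\beta$,
\begin{enumerate}
\item[(a)] $R_{jl}(\beta,S)\leq b$ implies $\omega^-\geq1/C$ and
$\|\beta\|^2\leq C\omega^+$;
\item[(b)] $R_{jl}(\beta,S)\geq b$ implies $\omega^-\leq C(1+\|\beta\|^2)$.
\end{enumerate}
\end{lemma}

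\begin{proof}
There are finitely many pairs, so we fix one and drop the superscript $jl$.

(a) There is $\delta>0$ such that the residuals of $\T$ satisfy
\begin{equation}\label{eq:delta}
\sum_{i\in\I}\big(u^\top r_i(\beta)\big)^2\geq\delta,\qquad
\sum_{i\in\I}\|r_i(\beta)\|^2\geq\delta\|\beta\|^2
\end{equation}
for all $\beta$, all unit vectors $u$ and all $\I$ with $\#\I>g$. The first
inequality is the definition of $\bar h$. The second holds because the
quadratic form $(t,\beta)\mapsto\sum_{i\in\I}\|ty_i-x_i\beta\|^2$ is positive
definite: a nontrivial zero gives $\#\I\leq h^*$ if $t\neq0$, and $\#\I\leq h$
if $t=0$.

By (\ref{eq:m}) we can choose $K$ with $(n-m-g)\rho_1(K)>bn$. Let $\I$ be the
set of clean units with $d_i(\beta,S)\leq K$. Then $\#\I>g$, since otherwise
the remaining clean units would make $R_{jl}>b$. If $u$ is a unit eigenvector
for $\omega^-$, then $d_i\geq(u^\top r_i)^2/\omega^-$ and
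$d_i\geq\|r_i\|^2/\omega^+$. Summing over $\I$ gives $nK\geq\delta/\omega^-$
and $nK\geq\delta\|\beta\|^2/\omega^+$.

(b) By (\ref{eq:m}) we can choose $a>0$ with $m/n+\rho_1(a)<b$. If
$R_{jl}\geq b$, some clean unit must have $d_i>a$. Let $L$ be the maximum of
$\|y_i\|^2+\|x_i\|^2$ over $\T$. For that unit,
\[
a<d_i\leq\|r_i\|^2/\omega^-\leq L(1+\|\beta\|^2)/\omega^- .
\]
So $C=\max(nK/\delta,L/a)$ serves for both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:C}]
Take any sample with at least $n-m$ clean units for each pair. This covers
$\mathcal T_m^{(\mathrm C)}$. For every $\beta$, each pair has at least
$n-m-h^*>bn$ nonzero residuals, so all the scales are well defined.

\emph{The scales.} Choose $v_0>0$ with $\rho_1(v_0)\leq b/2$. Then
$\rho_1\leq b/2+\rho_2/\rho_2(v_0)$ everywhere. Averaging over the distances in
(\ref{eq:s}) gives $\kappa s_{jl}\leq\tau_{jl}\leq s_{jl}$, with
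$\kappa=b\rho_2(v_0)/2>0$. Lemma \ref{lem}(b), with $\beta=0$ and
$S=s_{jl}(0,0)I_2$, gives $s_{jl}(0,0)\leq C$. By (\ref{eq:min}), every pair
therefore satisfies
\[
s_{jl}(\widehat\beta,\widehat\gamma)\leq T(0,0)/\kappa
\leq\tbinom p2C/\kappa=:D.
\]

\emph{The regression parameter.} Apply Lemma \ref{lem}(a) to $\widehat\beta$
and $S=s_{jl}(\widehat\beta,\widehat\gamma)\Sigma^*_{jl}(\widehat\gamma)$.
Since $\omega^-\geq1/C$ and $\omega^-\omega^+=s_{jl}^2\leq D^2$, we get
$\omega^+\leq CD^2$. With $M=C^2D^2$, it follows that
\[
\|\widehat\beta\|^2\leq M,\qquad \omega^+/\omega^-\leq M.
\]

\emph{The variance parameters.} Each block $\widehat\Sigma_{jl}$ is a multiple
of the corresponding $S$, so its eigenvalues have ratio at most $M$. Its
diagonal entries lie between its eigenvalues. Hence any two diagonal entries of
$\widehat\Sigma$ have ratio at most $M$.

By (\ref{eq:eta}), some pair has
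$R_{jl}(\widehat\beta,\widehat\Sigma_{jl})\leq b$, and by Lemma \ref{lem}(a)
its diagonal entries are at least $1/C$. Some pair also has
$R_{jl}(\widehat\beta,\widehat\Sigma_{jl})\geq b$, and by Lemma \ref{lem}(b)
its diagonal entries are at most $MC(1+M)$. Thus
\[
1/C\leq\tr\widehat\Sigma\leq pM^2C(1+M).
\]
The trace of a positive definite matrix is its trace norm, and
$\upsilon\mapsto\sum\upsilon_rV_r$ is linear and injective. So
$\|\widehat\upsilon\|$ is bounded away from $0$ and $\infty$, uniformly over
the samples considered. Hence no $m<n\varepsilon_0$ causes breakdown.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:I}]
A sample in $\mathcal T_{m'}^{(\mathrm I)}$ has at least $n-2m'$ clean units
for each pair. If $m'<n\varepsilon_0/2$, the preceding proof applies with
$m=2m'$.
\end{proof}

\begin{remark}\label{rem:diag}
The count $\bar h$ entered only through the first inequality in
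(\ref{eq:delta}), with $u$ an eigenvector of a block $\Sigma_{jl}$. If each
$V_r$ has constant diagonal, $u$ can always be taken to be one of the two
vectors $(1,\pm1)^\top/\sqrt2$. For fixed $u$, the infimum over $\beta$ is a
least squares minimum. It is attained, and so it is positive when $\#\I>h^*$.
In such models Theorems \ref{th:C} and \ref{th:I} therefore hold at every
sample with $g=\max(h,h^*)$.
\end{remark}

\section{Exceptional Samples}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Fix a pair $(j,l)$ and a set $\I$ of $q\geq1$ units. For
$u=(\cos\theta,\sin\theta)^\top$, let $Y(\theta)$ and $X(\theta)$ have rows
$u^\top y_i^{jl}$ and $u^\top x_i^{jl}$, $i\in\I$. If $\bar h>h^*$, then for
one of the finitely many choices of $(j,l)$ and $\I$,
\begin{equation}\label{eq:bad}
\|Y(\theta)-X(\theta)\beta\|\ \text{ has infimum zero but never vanishes.}
\end{equation}
It suffices to show that (\ref{eq:bad}) confines the responses to finitely many
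proper subspaces.

Let $\nu$ be the largest rank of $X(\theta)$. If $\nu=q$, then (\ref{eq:bad})
is impossible, so let $\nu<q$. Let $Z(\theta)$ consist of $\nu$ fixed columns
of $X(\theta)$ that are independent for some $\theta$. The nonzero
trigonometric polynomial $\det(Z^\top Z)$ has a finite set $E$ of zeros on the
circle. Outside $E$,
\[
Q=I_q-Z(Z^\top Z)^{-1}Z^\top
\]
is the orthogonal projection whose kernel is the column space of $X$. (If
$\nu=0$, take $Q=I_q$ and $E=\emptyset$.)

The entries of $Q$ are bounded quotients of analytic functions of $\theta$, so
their singularities are removable. By continuity, for every $\theta$ the
extended $Q(\theta)$ is an orthogonal projection of trace $q-\nu>0$ with
$Q(\theta)X(\theta)=0$. Therefore
\[
\|Y(\theta)-X(\theta)\beta\|\geq\|Q(\theta)Y(\theta)\|.
\]
Under (\ref{eq:bad}) the right side, being continuous on the circle, vanishes
at some $\theta$. This $\theta$ lies in $E$, since otherwise $Y(\theta)$ would
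be in the column space of $X(\theta)$. Now $E$ and $Q$ depend only on the
design, $Q(\theta)\neq0$, and $Y(\theta)$ runs through all of $\R^q$ as the
responses vary. So each of the equations $Q(\theta)Y(\theta)=0$, $\theta\in E$,
defines a proper linear subspace of $\R^{np}$.
\end{proof}

\end{document}
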